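# Geometric group sparsity with unknown structures

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a sparse vector indexed by $K$ elements of a group of transformations, when its support is covered by $L$ transformed copies of $R$ templates of $r$ atoms each. The templates and the transformations are unknown, the copies may overlap, and the coefficients are arbitrary. We design random non-adaptive linear measurements and a decoder whose running time is polynomial in $Lr$ and $\log K$. Any fixed vector is recovered with probability $0.9$, up to twice its $\ell_2$ distance to the model.

The number of measurements is $O(Lr)$ provided that $r\ge\log K(\log\log K)^2$, that $R$ is at most a fixed power of $r$, and that $L$ exceeds both $R^2r\log K$ and $R\operatorname{polylog}K$. When the copies can be disjoint, this is optimal even for a decoder that is given the templates. For one template and all $L$ and $r$, we use $O\big((Lr+(L+r)\log K)(\log\log K)^2+\log^{10}K\big)$ measurements. The main tool is a deterministic online algorithm that predicts the elements of an unknown product set in an arbitrary group.

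## 1 Introduction

Stable recovery of a vector with $S$ large entries out of $K$ takes on the order of $S\log(K/S)$ linear measurements [3, 4]. The logarithm pays for locating the entries, and a structured sparsity prior can remove it [2]. For images, Fawzi [1] proposed a prior in which the support is a union of translated, rotated and scaled copies of a few templates, called semantic structures. His two algorithms, Group Orthogonal Matching Pursuit and Progressive Structure Promoting (PSP), take the templates as input. The thesis ends by singling out the efficient learning of these structures as a crucial open step.

In this work, we show that the templates do not have to be supplied. It is enough that they are repeated. When the templates are not too small or too numerous and there are enough copies (Corollary 1), a constant number of measurements per atom suffices, and decoding takes polynomial time. The decoder sees the measurements of a single signal and no training data. The result holds in every group and for the worst choice of templates, positions and coefficients. It does require that we design the measurements, and it holds with high probability for each signal rather than for all signals at once.

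The decoder never identifies the templates. It locates a small sample of the large entries at full price. From the relative transformations between them, it builds a short list that contains most of the other large entries. Searching inside this list is cheaper, so it can afford a larger sample, which gives a shorter list. Our main contribution is the algorithm that builds the lists, together with its worst-case analysis.

Section 2 reviews earlier work, and section 3 states the problem and the main theorem. Section 4 presents the list-building algorithm and section 5 the recovery algorithm. Limitations are discussed in section 6. The longer proofs are in the appendices.

## 2 A short tour of recovery with known and unknown structures

### 2.1 Known structures

For a given list of groups, greedy and convex methods have measurement bounds governed by the size of the active groups and the logarithm of the length of the list [5, 6, 7]. These methods do not help when the templates are unknown, since every set of $r$ atoms is then a possible group.

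Model-based compressed sensing [2] applies to any small family of supports, but it needs an exact or approximate [8] projection onto the family. Our family contains all combinatorial rectangles in $\mathbb Z^2$, for which projection is a densest subgraph problem. Foucart et al. [9] discuss this obstacle. They avoid it with measurements adapted to the rows and columns. A general product set has no rows and columns that are known in advance.

### 2.2 Unknown structures

Blind compressed sensing [10, 11] and invariant dictionary learning [12] learn a model from many signals. Universal compressed sensing [13] handles a single signal, but its decoder is not efficient. Short-and-sparse deconvolution [14] and multi-target detection [15] recover one unknown repeated pattern. They observe the whole signal, require the copies to share their coefficients up to scale, and assume random or separated positions.

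To our knowledge, no polynomial-time scheme was known to improve on the order $Lr\log(K/(Lr))$ for our model, even for one template under translations of $\mathbb Z$.

### 2.3 Ideas that we borrow

Scoring atoms by their relative transformations to previously selected atoms is the idea behind PSP [1]. We learn the scores with the Prod update [18]. Keeping a residual uncorrelated with a family of tests is the principle of defensive forecasting [19]. Higher-order autocorrelations are used in [15], and anchoring them at an observed point resembles the conditioning on a clique vertex in [21]. The passage from mistakes to generalization follows [20].

The outer loop of the decoder and its identification of an entry by a code come from Gilbert et al. [16]. The estimation step is CountSketch [17], with the "top $2k$" analysis of Price and Woodruff [4].

## 3 Problem formulation

### 3.1 The model

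Let $G$ be any group, for instance $\mathrm{SIM}(2)$ or $\mathbb Z^2$. Let $\mathcal P\subset G$ be a set of $K\ge16$ atom parameters, which we call points. It need not be a subgroup.

**Definition 1.** A set $U\subset\mathcal P$ is *$(L,r,R)$-covered* if there are templates $\Gamma_1,\dots,\Gamma_R\subset G$, each of size at most $r$, such that $U$ is contained in a union of at most $L$ sets $a\Gamma_i$ with $a\in G$.

This is the $L$-decomposability of [1], except that the templates are free and copies may be incomplete. Throughout, $1\le R\le L$ and $1\le S\le\min(Lr,K)$. For $x\in\mathbb R^{\mathcal P}$, let

$$\sigma(x)=\min\{\|x_{\mathcal P\setminus U}\|_2:\ U\text{ is }(L,r,R)\text{-covered},\ |U|\le S\}.$$

We observe $\Phi x$ for a matrix $\Phi$ of our choice, and we want an estimate within $2\sigma(x)$ of $x$. When the atoms are linearly independent, as in the pixel basis, $\Phi x$ consists of linear measurements of the image itself.

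Real arithmetic, group operations and equality tests have unit cost. So do testing membership in $\mathcal P$ and converting between a point and its index. Logarithms are natural unless a base is shown.

### 3.2 Recovery guarantee

Fix an even integer $p\ge2$. The letter $C$ and the $O(\cdot)$ notation denote constants that depend only on $p$. Define

$$D_0=2+Rr^{1-p/2}+\frac{R^2r\log K}{L},\qquad L_*=L+Lr\Big(\frac{R\log K}{L}\Big)^{1/(p+1)}.$$

**Theorem 1** (Recovery with unknown structures). *There is a random matrix $\Phi\in\{0,\pm1\}^{m\times K}$, whose law depends only on $K,S,L,r,R,p$, with*

$$m\le C\Big(S\log\frac{D_0Lr}{S}+L_*\log K\,(\log\log K)^2\Big),\tag{1}$$

*and a decoder with the following property. Given $\Phi x$ and the random seed of $\Phi$, it runs in time $(Lr\log K)^C$, and for every fixed $x\in\mathbb R^{\mathcal P}$ its output satisfies*

$$\Pr\big[\|x-\hat x\|_2\le2\sigma(x)\big]\ge0.9 .$$

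The proof is in section 5. In the corollaries we take $S=Lr\le K$. If $Lr>K$, one can simply measure every entry.

**Corollary 1** (Linear number of measurements). *If $R\le r^{p/2-1}$, then*

$$m=O\big(Lr+L\log K(\log\log K)^2+R^2r^2\log K+Rr\log^{p+3}K\big).$$

*In particular, $m=O(Lr)$ if in addition*

$$r\ge\log K(\log\log K)^2,\qquad L\ge\max\big(R^2r\log K,\ R\log^{p+3}K\big).\tag{2}$$

**Proof.** We have $\log D_0\le2+R^2r\log K/L$. With $y=R\log^{p+3}K/L$, we also have

$$(L_*-L)\log K(\log\log K)^2\le CLr\,y^{1/(p+1)}\le CLr(1+y).\qquad\square$$

The last two terms in the corollary do not grow with $L$. They are a one-off price for learning.

**Corollary 2** (One template). *For $R=1$ and all $L$ and $r$, the guarantee of Theorem 1 can be met with*

$$m=O\big((Lr+(L+r)\log K)(\log\log K)^2+\log^{10}K\big).$$

**Proof.** The covered sets are the subsets of products $A\Gamma$ with $|A|\le L$ and $|\Gamma|\le r$. Passing to the opposite group exchanges $L$ and $r$, so we may suppose that $r\le L$. Take $p=2$. Then $\log D_0=O(\log\log K)$. Bound $L_*$ as in the previous proof, and note that $r\log^5K\le Lr+\log^{10}K$. $\square$

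The theorem also handles approximate structures, another question raised in [1]. Suppose that each atom $a\gamma$ of each copy may be displaced to $a\gamma v$, where $v$ varies from atom to atom in an unknown set $\mathcal V$ of known size. Apply Theorem 1 to the templates $\Gamma_i\mathcal V$, keeping $S=Lr$. This gives $m=O(Lr\log(2|\mathcal V|))$ under the hypotheses of Corollary 1 and (2), with the lower bound on $L$ multiplied by $|\mathcal V|^{p+1}$.

### 3.3 Lower bounds

We use the following result [3], [4, Theorem 4.4]. If $k\log K<K$, any scheme that recovers each vector with probability $0.9$, up to twice its $\ell_2$ distance to the $k$-sparse vectors, needs $\Omega(k\log(K/k))$ measurements.

**Proposition 1.** *Any scheme with the error guarantee of Theorem 1, whatever its running time, satisfies the following.*

1. *$m\ge|U|$ for every covered set $U$ with $|U|\le S$.*
2. *$m=\Omega(k\log(K/k))$ for $k\in\{L,r\}$, provided that $k\le S$ and $k\log K<K$.*

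**Proof.** A standard Gaussian vector on $U$ must be recovered exactly with probability $0.9$. If $m<|U|$, its conditional law given $(\Phi,\Phi x)$ has no point masses, which proves the first claim. The second holds because every set of $L$ points, and every set of $r$ points, is covered. $\square$

The first bound applies even if the decoder knows $U$. Hence, when $L$ disjoint copies fit in $\mathcal P$, the order $Lr$ in Corollary 1 cannot be improved by revealing the templates.

## 4 Blind progressive structure promoting algorithm

Consider the following game. Points of $\mathcal P$ arrive one at a time, chosen by an adversary. Before each arrival, we announce a list. A *mistake* occurs when the point is not on the list. We want short lists and few mistakes inside every covered set.

### 4.1 Intuition

At each mistake, we record a mass $+1$ on the missed point and a mass $-1$ spread over the list. Suppose that many copies of one template each contain many mistakes. The negative mass is too thinly spread to compensate on these copies. The record is therefore strongly autocorrelated along the relative transformations $\gamma^{-1}\gamma'$ of the template.

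We do not know these transformations, so we monitor all autocorrelations of bounded order. The list consists of the points whose arrival would most increase the autocorrelations that are already large. This keeps all of them small, which rules out the situation above for all templates simultaneously.

### 4.2 Description

The parameters are a real number $t\ge1$ and a bound $n\le tLr$ on the number of arrivals. Put

$$N=\lceil D_0t^{2p+4}Lr\rceil,\quad E=\frac{n^2}{N},\quad \Lambda=(2p+1)\log K,\quad\eta=\frac14\sqrt{\frac{\Lambda}{\Lambda+E}}.$$

Note that $n\le N$. If $N\ge K$, we always announce $\mathcal P$ and make no mistakes. Suppose from now on that $N<K$.

Let $\xi_i$ be the point of the $i$-th mistake, and let $H_i$ be the set of $N$ points promoted just before it. Define the following functions on $G$:

$$w_i=\mathbf 1_{\{\xi_i\}}-\frac1N\mathbf 1_{H_i},\qquad w_{i_0,i}=\sum_{i_0<i'<i}w_{i'} .$$

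A *pattern* is a tuple $\tau=(d_0,\dots,d_j)$ of elements of $\mathcal P^{-1}\mathcal P$, with $0\le j\le p-1$. There are at most $e^\Lambda$ patterns. The vote of $\tau$ for a point $u\in\mathcal P$ is

$$g_{\tau,i}(u)=\sum_{i_0<i}\mathbf 1[ud_0=\xi_{i_0}]\prod_{l=1}^{j}w_{i_0,i}(ud_l).\tag{3}$$

---

**Algorithm 1** Blind progressive structure promoting

**Input:** parameters $t,n$ and a stream of at most $n$ points.
**Output:** a list before each arrival.

1. Initialization: $i\leftarrow1$, and $\omega_\tau\leftarrow1$ for every pattern.
2. Until the stream ends, do:
   - 2.1 **Selection step.** Let $f_i=\sum_\tau\omega_\tau g_{\tau,i}$. Let $H_i$ consist of $N$ points of $\mathcal P$ with the largest values of $f_i$.
   - 2.2 Announce $H_i\cup\{\xi_1,\dots,\xi_{i-1}\}$ until a point outside this list arrives. Call that point $\xi_i$.
   - 2.3 **Update step.** For every pattern, let $c_{\tau,i}=\langle w_i,g_{\tau,i}\rangle$ and $\omega_\tau\leftarrow\omega_\tau(1+\eta c_{\tau,i})$. Then $i\leftarrow i+1$.

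---

### 4.3 Computational complexity

The algorithm does not need to enumerate $\mathcal P$ or the patterns. Let $Q$ be the union of the supports of $w_1,\dots,w_{i-1}$, so that $|Q|\le n(N+1)$. By (3), $\omega_\tau=1$ unless all entries of $\tau$ lie in $Q^{-1}Q$.

Each $w_{i_0,i}$ has total mass zero, so $\sum_\tau g_{\tau,i}(u)=i-1$ for every $u\in\mathcal P$. Therefore

$$f_i=(i-1)+\sum_\tau(\omega_\tau-1)g_{\tau,i}.$$

The sum has $N^{O(1)}$ nonzero terms and vanishes outside $QQ^{-1}Q$. To select $H_i$, it suffices to examine the points of this set and up to $N$ other points. The total time is $N^{O(1)}$.

### 4.4 Mistake bound

**Theorem 2.** *The lists of Algorithm 1 have at most $2N$ points. For every stream of at most $n\le tLr$ points and every $(L,r,R)$-covered set $U$, the number of mistakes that lie in $U$ is at most*

$$C\,(L_*+Lr/t).$$

The stream may contain arbitrary points outside $U$. The proof is given in Appendix A.

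## 5 Recovery algorithm

### 5.1 Intuition

Sampling one large entry costs $O(\log K)$ measurements. If we only want entries from a given list, the cost falls to the logarithm of the ratio between the length of the list and the sparsity. The measurements depend only on this length, so the list can be chosen at decoding time.

We therefore alternate between sampling and Algorithm 1, with samples that grow and lists that shrink. The last list is short enough to estimate all its entries. This halves the number of large entries in the residual, and we repeat.

### 5.2 Building blocks

For $\theta>0$, say that $z\in\mathbb R^{\mathcal P}$ has *level $(q,\theta)$* if $\|z_{\mathcal P\setminus T}\|_2^2\le q\theta^2$ for some set $T$ with $|T|\le q$. A point $u$ is *heavy* if $|z_u|\ge\theta$. None of the procedures below uses $\theta$.

**Lemma 1** (Probes). *There is an absolute constant $c_0>0$ such that the following holds for all integers $q,N'\ge1$. There is a random matrix with $O(\log(2+N'/q))$ rows, and a decoder that takes the measurements of $z$ and any fixed set $W\subset\mathcal P$ with $|W|\le N'$. It returns one point or nothing. If $z$ has level $(q,\theta)$, each heavy point of $W$ is returned with probability at least $c_0/q$.*

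*There is also a* global *probe, with $O(\log K)$ rows, that has this property for $W=\mathcal P$ and does not enumerate $\mathcal P$.*

**Lemma 2** (Estimation). *Let $1\le k\le q$ be integers and $0<\varepsilon<1$. Suppose that $|T|\le k$ and $\|z_{\mathcal P\setminus T}\|_2^2\le q\theta^2$. Let $W$ be a fixed set of at most $N'$ points that misses at most $k/4$ heavy points of $T$.*

*From $W$ and $O\big(q\log(2+N'/(\varepsilon k))\big)$ random measurements that do not depend on $W$, one can compute a set $V$ with $|V|\le2k$ and a vector $\hat z_V$ supported on $V$. With probability at least $1-\varepsilon$, there is a set $T'\subset T\cup V$ with $|T'|\le k/2$ and*

$$\|(z-\hat z_V)_{\mathcal P\setminus T'}\|_2^2\le(q+13k)\theta^2 .$$

Both lemmas are proved in Appendix B.

A *pass* with parameters $(t,n)$ and input set $W$ draws $n$ independent probes for $W$ and feeds their outputs to Algorithm 1. It returns the set $W'$ of points that were on the announced list before at least $n/2$ of the probes.

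**Lemma 3** (One pass). *We always have $|W'|\le4N$. Let $z$ have level $(q,\theta)$, let $U$ be covered, and let $Y$ be the set of heavy points of $U\cap W$. With probability at least $1-K^{-10}$,*

$$|Y\setminus W'|\le C_1\,\frac qn\,\big(L_*+\log K+Lr/t\big),$$

*where $C_1\ge1$ depends only on $p$.*

**Proof.** The $n$ lists have total size at most $2Nn$, which gives the first claim.

Let $I_i$ indicate that probe $i$ produces a mistake in $U$, and let $\pi_i$ be its conditional probability given the earlier probes. Each point of $Y\setminus W'$ is absent from at least $n/2$ lists. By Lemma 1,

$$\sum_i\pi_i\ge\frac{c_0}{q}\cdot\frac n2\,|Y\setminus W'| .$$

The conditional mean of $e^{-I_i}$ is at most $e^{-\pi_i/2}$. Hence $\exp\sum_i(\pi_i/2-I_i)$ has mean at most $1$. By Markov's inequality, $\sum\pi_i\le2\sum I_i+20\log K$ with probability at least $1-K^{-10}$. Theorem 2 bounds $\sum I_i$. $\square$

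### 5.3 Description

Let $k_0$ be the power of two in $[S,2S)$, and let $k_j=2^{-j}k_0$ for $0\le j\le\log_2k_0$. Put

$$k_*=2L_*+S/\log^2K,$$

and let $J$ be the number of indices with $k_j>k_*$. Then $J=O(\log\log K)$. Define

$$\varepsilon_j=\frac1{200}\begin{cases}\max(2^{-j/2},1/J)&j<J,\\ 2^{-(j-J)/2}&j\ge J,\end{cases}\qquad q_j=\lceil k_j/\varepsilon_j\rceil .$$

We have $\sum_j\varepsilon_j<1/20$. For $j<J$,

$$q_j\le800\,S\,2^{-j/2}\qquad\text{and}\qquad q_j\le400\,Jk_j.\tag{4}$$

Finally, let $C_2=24C_1$ and $C_3=3200C_2$.

---

**Algorithm 2** Recovery with unknown structures

**Input:** measurements $\Phi x$.
**Output:** estimate $\hat x$.

1. Initialization: $\hat x\leftarrow0$, $\Omega\leftarrow\emptyset$.
2. For $j=0,\dots,\log_2k_0$, with $(k,q,\varepsilon)=(k_j,q_j,\varepsilon_j)$ and residual $z=x-\hat x$, do:
   - 2.1 **If $j<J$.** Let $h^*=\lfloor\log_4(k/k_*)\rfloor$ and $t_h=C_34^hLr/k$.
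     - Run a pass with global probes and parameters $(t_{h^*},\lceil C_2q4^{-h^*}\rceil)$. Call its output $W_{h^*}$.
     - For $h=h^*-1,\dots,0$, run a pass with input $W_{h+1}$ and parameters $(t_h,\lceil C_2q2^{-h}\rceil)$. Call its output $W_h$.
     - Set $W\leftarrow W_0\cup\Omega$.
   - 2.2 **If $j\ge J$.** Let $W$ be the set of outputs of $\lceil(q/c_0)\log(4/\varepsilon)\rceil$ global probes.
   - 2.3 **Update step.** Apply Lemma 2 to $W$. Set $\hat x\leftarrow\hat x+\hat z_V$ and $\Omega\leftarrow\Omega\cup V$.
3. Return $\hat x$.

---

Every probe and every estimation step has its own independent block of rows in $\Phi$. The size bounds $N'$ are known in advance, from Lemma 3 and from $|\Omega|\le8S$. Thus $\Phi$ is non-adaptive. The measurements of the residual are obtained as $\Phi x-\Phi\hat x$.

The passes satisfy the requirements of Algorithm 1. Indeed, $k<2Lr$ gives $t_h\ge C_3/2\ge1$, and by (4) each pass has at most $1600C_2Lr\le t_hLr$ probes.

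### 5.4 Approximation error

We now prove the error guarantee of Theorem 1. Let $U$ attain $\sigma(x)$. Fix $\nu_0>\sigma(x)$ and put $\nu_{j+1}^2=(1+13\varepsilon_j)\nu_j^2$. We maintain the following invariant before round $j$:

$$\text{there is }T\subset U\cup\Omega\text{ with }|T|\le k_j\text{ and }\|z_{\mathcal P\setminus T}\|_2\le\nu_j.\tag{5}$$

It holds initially with $T=U$. Condition on the earlier rounds and suppose that (5) holds. Then $z$ has level $(q,\theta)$ with $\theta^2=\nu_j^2/q$. We claim that, with probability at least $1-\varepsilon$, the set $W$ misses at most $k/4$ heavy points of $T$.

**Case $j<J$.** Here $L>\log K$, since otherwise $k_*\ge2Lr>k_0$. For $h\le h^*$, it follows that

$$L_*+\log K\le k_*\le k4^{-h},\qquad Lr/t_h\le k4^{-h}.$$

Apply Lemma 3 to each pass, conditionally on the previous ones. The first pass loses at most $2C_1k/C_2$ heavy points of $U$. Pass $h<h^*$ loses at most $2^{1-h}C_1k/C_2$. The total loss is at most $6C_1k/C_2=k/4$.

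The failure probability is at most $(h^*+1)K^{-10}\le K^{-9}\le\varepsilon$. The points of $T\setminus U$ lie in $\Omega\subset W$, so the claim follows.

**Case $j\ge J$.** Each heavy point is missed with probability at most $\varepsilon/4$. The claim follows from Markov's inequality.

Lemma 2 now gives (5) for $j+1$, except with a further probability $\varepsilon$, because $(q+13k)\theta^2\le\nu_{j+1}^2$. The last round has $k=1$ and leaves $T$ empty. Hence, with probability at least $1-2\sum_j\varepsilon_j\ge0.9$,

$$\|x-\hat x\|_2^2\le e^{13/20}\nu_0^2\le4\nu_0^2 .$$

The algorithm does not depend on $\nu_0$, so we may let $\nu_0$ decrease to $\sigma(x)$.

### 5.5 Number of measurements and running time

Write $\Delta=D_0Lr/S\ge2$. In a round $j<J$, the list parameter $N_h$ of pass $h$ satisfies

$$N_h/k_j\le CD_0\,(4^h2^jLr/S)^{2p+5}.$$

We count the rows as follows.

- **Passes $h<h^*$.** Each uses $O\big(q_j2^{-h}(\log\Delta+j+h)\big)$ rows. By (4), the sum over $h$ and $j$ is $O(S\log\Delta)$.
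- **Update steps with $j<J$.** Each uses $O(q_j(\log\Delta+j))$ rows. The sum is again $O(S\log\Delta)$.
- **First passes.** Since $4^{-h^*}\le4k_*/k_j$, each has $O(Jk_*)$ global probes by (4). Together they use $O(J^2k_*\log K)$ rows.
- **Rounds $j\ge J$.** Each uses $O(q_j\log(1/\varepsilon_j)\log K)$ rows, and $q_j\le400k_*2^{-(j-J)/2}$. The sum is $O(k_*\log K)$.

Substituting $k_*$ and $J=O(\log\log K)$ gives (1).

For the running time, note that $t_h\le C_3Lr/k_*\le C_3r$. All lists, and $m$ itself, therefore have size $(Lr\log K)^{O(1)}$. Each entry of $\Phi$ can be computed from the seed within the same bound, and $\hat x$ has at most $8S$ nonzero entries. With section 4.3, this completes the proof of Theorem 1. $\square$

## 6 Conclusion and future work

We have shown that, in the range of Corollary 1, repetition of unknown transformation-invariant structures reduces the number of measurements as much as knowledge of the structures would, up to a constant factor.

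Several limitations remain. The running time is a polynomial of high degree, and we make no claim of practicality. The decoder returns the signal but not the templates. The theorem does not cover observation through a fixed redundant dictionary, as in [1], or through a Gaussian matrix.

Outside the range (2), our upper and lower bounds need not match. In particular, we do not know whether $O(Lr+(L+r)\log K)$ measurements suffice in polynomial time for one template and all $L$ and $r$.

## A Proof of Theorem 2

Let $M\le n$ be the total number of mistakes. The points $\xi_i$ are distinct and $n\le N$, so $|w_{i_0,i}|\le1$ everywhere. At most one term of (3) is nonzero. Hence, for $\tau=(d_0,\dots,d_j)$,

$$|g_{\tau,i}|\le g_{(d_0),i}\le1,\qquad\sum_{u\in\mathcal P}g_{(d_0),i}(u)\le n.\tag{6}$$

In particular, $|\eta c_{\tau,i}|\le1/2$ and all weights are positive.

**Step 1: all autocorrelations are small.** We show that, for every pattern $\tau$ and every $I\le M$,

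$$\sum_{i\le I}c_{\tau,i}\le\Theta:=8\sqrt{\Lambda(\Lambda+E)}.\tag{7}$$

At mistake $i$, the total weight changes by

$$\eta\langle w_i,f_i\rangle=\eta\Big(f_i(\xi_i)-\frac1N\sum_{u\in H_i}f_i(u)\Big).$$

This is at most zero because $\xi_i\notin H_i$. Thus every weight stays at most $e^\Lambda$. Using $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, we obtain

$$\sum_{i\le I}c_{\tau,i}\le\frac\Lambda\eta+\eta\sum_{i\le I}c_{\tau,i}^2.\tag{8}$$

First take $\tau=(d)$. Let $\alpha_i=g_{(d),i}(\xi_i)$, and let $\beta_i$ be the average of $g_{(d),i}$ over $H_i$. Both lie in $[0,1]$, and $\sum_i\beta_i\le E$ by (6). We have $c_{\tau,i}=\alpha_i-\beta_i$ and $c_{\tau,i}^2\le\alpha_i+\beta_i$. Since $\Lambda/\eta\le4(\Lambda+E)$ and $\eta\le1/4$, inequality (8) gives

$$\sum_{i\le M}(\alpha_i+\beta_i)\le2E+4(\Lambda+E)+\frac14\sum_{i\le M}(\alpha_i+\beta_i).$$

Therefore $\sum_i(\alpha_i+\beta_i)\le8(\Lambda+E)$.

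Now let $\tau$ be any pattern with first entry $d$. By (6), $|c_{\tau,i}|\le\alpha_i+\beta_i\le2$. Hence $\sum_ic_{\tau,i}^2\le16(\Lambda+E)$, and (8) gives (7).

**Step 2: moments over all copies of a template.** Fix $\Gamma\subset G$ with $|\Gamma|\le r$. For $a\in G$, put

$$b_i(a)=\sum_{\gamma\in\Gamma}w_i(a\gamma),\qquad X_{i_0,i}(a)=\sum_{i_0<i'<i}b_{i'}(a).$$

We have $|b_i(a)|\le1$ and $b_i(a)\ge-r/N$. Consequently,

$$b_i(a)^2\le|b_i(a)|\le b_i(a)+2r/N.\tag{9}$$

Write $\sum^{(i)}$ for the finite sum over all pairs $(a,i_0)$ with $a\in G$, $i_0<i$ and $\xi_{i_0}\in a\Gamma$. For $0\le j\le p-1$, expanding the product and substituting $u=a\gamma$ gives

$$\sum\nolimits^{(i)}X_{i_0,i}(a)^j\,b_i(a)=\sum_{\gamma,\gamma_0,\dots,\gamma_j\in\Gamma}c_{(\gamma^{-1}\gamma_0,\dots,\gamma^{-1}\gamma_j),\,i}.$$

A tuple with an entry outside $\mathcal P^{-1}\mathcal P$ contributes zero, since all the functions involved are supported in $\mathcal P$. By (7),

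$$\sum_{i\le I}\sum\nolimits^{(i)}X_{i_0,i}(a)^j\,b_i(a)\le r^{j+2}\Theta.\tag{10}$$

For even $\ell\le p$, define

$$Z_\ell(i)=\sum\nolimits^{(i)}X_{i_0,i}(a)^\ell,\qquad Z_\ell=\max_{i\le M+1}Z_\ell(i),$$

with the convention $0^0=1$. Each point lies in $a\Gamma$ for exactly $|\Gamma|$ values of $a$, so $Z_0\le rn$.

Let $\ell\ge2$ be even. For real $X$ and $|b|\le1$, the binomial formula gives

$$(X+b)^\ell-X^\ell\le\ell X^{\ell-1}b+2^\ell(X^{\ell-2}+1)\,b^2 .$$

We apply this to each term of $Z_\ell(i+1)-Z_\ell(i)$. The new terms, with $i_0=i$, vanish. Since $X^{\ell-2}+1\ge0$, we may replace $b^2$ by the right side of (9). Put $\lambda=nr/N\le r$. Summing over $i\le I$ and using (10) with $j=\ell-1$, $\ell-2$ and $0$, we find

$$Z_\ell\le\big(\ell r^{\ell+1}+2^\ell(r^\ell+r^2)\big)\Theta+2^{\ell+1}\lambda\,(Z_{\ell-2}+Z_0).$$

Induction on $\ell$ gives $Z_\ell\le C(r^{\ell+1}\Theta+\lambda r^{\ell/2}n)$. Since $\lambda n=rE$,

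$$Z_p\le C\,r^{p+1}\big(\Theta+r^{-p/2}E\big).\tag{11}$$

**Step 3: counting the mistakes.** Let $\mu(a\Gamma)$ be the number of mistakes in $a\Gamma$. If $\xi_{i_0}\in a\Gamma$ is followed by $y$ further mistakes in $a\Gamma$, then $X_{i_0,M+1}(a)\ge y-\lambda$. As $p$ is even, the contribution of $a$ to $Z_p(M+1)$ is at least

$$\sum_{y=0}^{\mu(a\Gamma)-1}(y-\lambda)_+^p\ \ge\ \frac{(\mu(a\Gamma)-1-\lambda)_+^{p+1}}{p+1}.$$

Cover $U$ by at most $L$ distinct copies. Apply (11) to each of the $R$ templates, and then Hölder's inequality over the copies. The number of mistakes in $U$ is at most

$$L(1+\lambda)+C\,Lr\Big(\frac{R\,(\Theta+r^{-p/2}E)}{L}\Big)^{1/(p+1)}.\tag{12}$$

The choice of $N$ gives $L\lambda\le Lr/t$ and $E\le Lr/(D_0t^{2p+2})$. Also $\Theta\le8\Lambda+8\sqrt{\Lambda E}$. By the definition of $D_0$,

$$\frac{R\sqrt{\Lambda E}}{L}\le\sqrt{\frac{R^2r\Lambda}{LD_0}}\;t^{-(p+1)}\le Ct^{-(p+1)},\qquad\frac{Rr^{-p/2}E}{L}\le\frac{Rr^{1-p/2}}{D_0t^{2p+2}}\le t^{-(p+1)}.$$

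The bracket in (12) is thus at most $C(R\log K/L+t^{-(p+1)})$, and (12) is at most $C(L_*+Lr/t)$. $\square$

## B Proofs of the building blocks

All hash functions and sign functions below are independent random affine maps over $\mathbb F_2$, applied to the binary index of a point. Each has uniform, pairwise independent values and a short seed.

### B.1 Proof of Lemma 1

We use a binary code that encodes $b$ bits into $O(b)$ bits and corrects a fixed fraction $\rho>0$ of errors, with polynomial-time encoding and decoding [22].

Let $B$ be the least power of two with $B\ge256q/\rho$, and let $b=\lceil\log_2(2+N'/q)\rceil$. Draw hash functions $\chi_1:\mathcal P\to\{0,\dots,B-1\}$ and $\chi_2:\mathcal P\to\{0,1\}^b$, and signs $\varsigma_v$. For the global probe, $\chi_2(v)$ is instead the index of $v$. The *bucket* is $\chi_1^{-1}(0)$.

For each position of the code, take two measurements. They are the sums of $\varsigma_vz_v$ over the points $v$ of the bucket for which the encoding of $\chi_2(v)$ has a $0$, respectively a $1$, at that position. The decoder chooses at each position the bit whose measurement is larger in absolute value, and decodes the resulting word. It returns the point of $W$ in the bucket that has the decoded value of $\chi_2$, if there is exactly one. For the global probe, this is an index lookup.

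Let $T$ witness the level of $z$. Fix a heavy point $u\in W$ and condition on $u$ being in the bucket, which has probability $1/B$. Consider three bad events.

- Another point of $T$ is in the bucket. This has probability at most $q/B$.
- Another point of $W$ is in the bucket and has the same value of $\chi_2$ as $u$. This has probability at most $q/B$.
- The squared norm of $z$ on the bucket, outside $T\cup\{u\}$, exceeds $8q\theta^2/B$. This has probability at most $1/8$.

Suppose that none occurs. A bit is correct whenever the other points contribute less than $\theta/2$ in absolute value to each of its two measurements. By Chebyshev's inequality over the signs, it is wrong with probability at most $32q/B\le\rho/8$. By Markov's inequality, the fraction of wrong bits exceeds $\rho$ with probability at most $1/8$.

Hence $u$ is returned with conditional probability at least $1/2$. The unconditional probability is at least $1/(2B)\ge c_0/q$, with $c_0=\rho/1024$. $\square$

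### B.2 Proof of Lemma 2

Hash $\mathcal P$ into $B$ buckets, where $B$ is the least power of two with $B\ge16q$. Measure the sum of $\varsigma_vz_v$ in each bucket, and estimate $z_u$ by $\varsigma_u$ times the sum in its bucket. The error exceeds $\theta$ with probability at most $k/B+q/B\le1/8$. The first term accounts for a collision with $T$, and the second is Chebyshev's inequality for the remaining entries.

Let $\hat z_u$ be the median of $O(\log(2+N'/(\varepsilon k)))$ independent estimates, so that its error exceeds $\theta$ with probability at most $\varepsilon k/(4N')$. With probability at least $1-\varepsilon$, the set

$$W_{\rm bad}=\{u\in W:|\hat z_u-z_u|>\theta\}$$

has at most $k/4$ points. We assume that this holds.

Let $V$ consist of the $\min(2k,|W|)$ points of $W$ with the largest $|\hat z_u|$. Let $T'$ consist of the heavy points of $T\setminus W$ together with $W_{\rm bad}\cap(T\cup V)$. Then $|T'|\le k/2$.

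Put $F=(T\cap W)\setminus(V\cup W_{\rm bad})$. The complement of $T'$ splits into $V\setminus W_{\rm bad}$, the non-heavy points of $T\setminus W$, the set $F$, and $\mathcal P\setminus(T\cup V)$. Therefore

$$\|(z-\hat z_V)_{\mathcal P\setminus T'}\|_2^2\le2k\theta^2+k\theta^2+\|z_F\|_2^2+q\theta^2-\|z_{V\setminus T}\|_2^2 .$$

If $F$ is empty, we are done. Otherwise $|V|=2k$, and $V\setminus(T\cup W_{\rm bad})$ has at least $|F|+3k/4$ points. Each of them was preferred to every point of $F$, so it satisfies

$$|z_v|\ge y:=\big(\max_{u\in F}|z_u|-2\theta\big)_+ .$$

It follows that

$$\|z_F\|_2^2-\|z_{V\setminus T}\|_2^2\le|F|(y+2\theta)^2-\big(|F|+\tfrac34k\big)y^2\le k\big(4y\theta+4\theta^2-\tfrac34y^2\big)\le10k\theta^2.\qquad\square$$
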